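\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf On the Control Lyapunov Norms that Force Constant Control\\ of Single-Input Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman operator methods have renewed interest in control Lyapunov functions (CLFs) for homogeneous bilinear systems. In continuous time and with a single unconstrained input, a quadratic CLF exists only if some constant input already stabilizes the system. We ask which other CLFs share this limitation, and we answer the question for all norms, smooth or not. In dimension at least three, only quadratic norms do. In the plane, exactly the Radon norms do, a class whose unit balls include the regular hexagon but not the square. Every other norm is a CLF of an explicit system for which no single open-loop input, constant or not, drives all initial states to the origin. A weaker limitation holds for every norm: if it is a CLF, then some constant input leaves no real nonnegative eigenvalue. Finally, we show that convexity matters by constructing, in dimension at least four, smooth nonconvex functions that share the limitation of the quadratic ones.
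\end{abstract}

\section{Introduction}

Lifting a control-affine system with a dictionary of observables leads to a bilinear model, and much of Koopman-based control consists of designing feedback for such models \cite{strasser}. A standard tool is a control Lyapunov function (CLF). It is usually sought among quadratic forms, whose use for bilinear systems predates the Koopman approach \cite{tibken}.

Hanna, Hoischen, Hirche and Lederer \cite{hanna} recently pointed out the price of this choice. A homogeneous bilinear system with one input has a quadratic CLF only if a constant input stabilizes it. They obtain the same conclusion for several inputs when a semidefinite relaxation is exact. For one input, quadratic CLFs therefore certify only systems that need no feedback.

The obvious response is to change the shape of the CLF, for instance to a polyhedral function, a maximum of quadratic forms or a convex form of higher degree. Up to a power, all of these are norms. It is not clear, however, which changes help. Planar systems with a stabilizing feedback but no constant stabilizer have long been known \cite{bacciotti}, so some CLFs escape the limitation. This says nothing about a prescribed candidate, and we are not aware of work that asks which candidates escape it.

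The closest results concern related questions. For positive switched systems, a smooth homogeneous copositive CLF implies a Hurwitz convex combination of the modes \cite{bcv}. There the hypothesis is on the system, whereas ours is on the CLF. In operator theory, Ben\'itez, Fern\'andez and Soriano \cite{benitez} proved that a minimax property found by Bhatia and \v{S}emrl \cite{bhatia} characterizes Euclidean norms. Their theorem can be read as a discrete-time statement in which the constant input must be a contraction in the given norm. Stabilization allows any Lyapunov function for the constant input, so a counterexample must instead control the spectrum of a whole matrix pencil.

We determine all norms whose validity as a CLF of a single-input system implies stabilizability by a constant input. They are the norms with symmetric Birkhoff orthogonality, that is, the quadratic norms and, in the plane only, the Radon norms. For every other norm we construct a system that has this norm as a CLF and expands an invariant plane under all inputs. We then show that an arbitrary norm CLF still yields a constant input without real nonnegative eigenvalues, and that the classification fails without convexity in dimension at least four.

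Section~\ref{sec:background} recalls the geometry of norms, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:conclusion} closes with open questions.

\section{Background on Norms and Orthogonality}\label{sec:background}

Let $V$ be a norm\footnote{\textbf{Notation:} Throughout, $N\geq2$. The Euclidean norm is $\|\cdot\|$, the identity matrix is $I$, and $\R w$ is the span of $w$. A matrix is Hurwitz if all its eigenvalues have negative real part. The one-sided derivative of $V$ at $z$ in direction $w$ is $V'(z;w)$.} on $\R^N$ with dual norm $V_*(\zeta)=\max_{V(z)=1}\zeta\T z$. We call $V$ \emph{quadratic} if $V(z)^2=z\T Qz$ for a positive definite $Q$. At $z\neq0$, the subdifferential is
\begin{align}
\partial V(z)=\{\zeta\mid V_*(\zeta)=1,\ \zeta\T z=V(z)\},
\end{align}
and $V'(z;w)=\max_{\zeta\in\partial V(z)}\zeta\T w$. We use the following standard facts for both $V$ and $V_*$ \cite{rockafellar}. The set $\partial V(z)$ is nonempty, compact and convex. It depends upper semicontinuously on $z$, is a singleton for a dense set of $z$, and satisfies $\partial V(tz)=\operatorname{sign}(t)\,\partial V(z)$ for $t\neq0$. It is also monotone: for $t>0$,
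\begin{align}\label{eq:monotone}
\zeta\in\partial V(z),\ \tilde\zeta\in\partial V(z+tw)\ \Rightarrow\ \tilde\zeta\T w\geq\zeta\T w .
\end{align}

A vector $x$ is \emph{Birkhoff orthogonal} to $y$, written $x\perp y$, if $V(x+ty)\geq V(x)$ for all $t\in\R$. For $x\neq0$, this holds exactly when $\xi\T y=0$ for some $\xi\in\partial V(x)$. Orthogonality is \emph{symmetric} if $x\perp y$ implies $y\perp x$. This is true for quadratic norms, and the converse is classical.

\begin{lemma}[James \cite{james}, Day \cite{day}]\label{lem:james}
If $N\geq3$ and orthogonality is symmetric, then $V$ is quadratic.
\end{lemma}

Planar norms with symmetric orthogonality are called \emph{Radon norms}, and they form an infinite-dimensional family \cite{martini}. For example, a regular polygon with an even number $n$ of vertices is the unit ball of a Radon norm if and only if $n\equiv2 \pmod 4$.

\section{Problem Formulation}\label{sec:problem}

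We consider the single-input case of the model in \cite{hanna},
\begin{align}\label{eq:system}
\dot z=M(u)z,\quad M(u)=A+uB,\quad z\in\R^N,\ u\in\R .
\end{align}
A \emph{candidate} is a positive definite function with $V(tz)=|t|V(z)$ that is convex or continuously differentiable on $\R^N\setminus\{0\}$. The convex candidates are the norms.

\begin{definition}[Control Lyapunov function]
A candidate $V$ is a CLF of $(A,B)$ if for every $z\neq0$ there is a $u\in\R$ with $V'(z;M(u)z)<0$.
\end{definition}

The descent condition is unaffected by taking powers of $V$. Moreover, if any even, convex, positive definite function satisfies it, then so does the norm whose unit ball is one of its sublevel sets. Norms therefore represent all even convex CLFs.

\begin{definition}[Forcing]\label{def:forcing}
A candidate $V$
\begin{itemize}
\item \emph{forces open-loop control} if every pair $(A,B)$ with CLF $V$ has a locally integrable input $u(\cdot)$ under which all solutions of \eqref{eq:system} tend to zero;
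\item \emph{forces constant control} if every such pair has a $u\in\R$ for which $M(u)$ is Hurwitz;
\item \emph{certifies constant control} if every such pair has a $u\in\R$ with $V'(z;M(u)z)<0$ for all $z\neq0$.
\end{itemize}
\end{definition}

Each property implies the one above it. Quadratic norms have all three by \cite[Lemma~4 and the proof of Theorem~1]{hanna}, or equivalently by Finsler's lemma \cite{finsler}. Our objective is to find all norms with each of these properties.

\section{Constant Control as a Signature of Symmetric Orthogonality}\label{sec:main}

Figure~\ref{fig:flow} summarizes the classification. We express the CLF condition through dual pairs in Section~\ref{sec:dual}. Section~\ref{sec:asym} builds a counterexample from any failure of symmetry, and Section~\ref{sec:radon} treats Radon norms. These steps are combined in Section~\ref{sec:constant}. Section~\ref{sec:real} gives a conclusion that holds for all norms, and Section~\ref{sec:nonconvex} examines nonconvex candidates. Until then, $V$ is a norm.

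\begin{figure}[t]
\centering
\begin{tikzpicture}[font=\scriptsize\sffamily,
 box/.style={draw,rounded corners,align=center,minimum width=2.5cm,minimum height=.75cm}]
\node[box] (q) at (0,0) {$V$ is quadratic};
\node[box] (c) at (4.7,0) {$V$ certifies\\ constant control};
\node[box] (s) at (0,-1.4) {symmetric\\ orthogonality};
\node[box,fill=gray!20] (f) at (4.7,-1.4) {$V$ forces constant\\ or open-loop control};
\draw[<->] (q) -- node[above]{Thm.~\ref{thm:certify}} (c);
\draw[<->] (s) -- node[above]{Thm.~\ref{thm:main}} (f);
\draw[->] (q) -- (s);
\draw[->] (c) -- (f);
\end{tikzpicture}
\caption{Implications for a norm $V$ and single-input systems. The vertical arrows can be reversed for $N\geq3$, but not for $N=2$.}
\label{fig:flow}
\end{figure}

\subsection{CLF Condition through Dual Pairs}\label{sec:dual}

As in the theory of numerical ranges \cite{bonsall}, we introduce the compact sets
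\begin{align}
\Gamma&=\{(z,\zeta)\mid V(z)=V_*(\zeta)=\zeta\T z=1\},\\
\cP&=\{z\zeta\T\mid (z,\zeta)\in\Gamma\}.
\end{align}
The set $\Gamma$ is invariant under $(z,\zeta)\mapsto(-z,-\zeta)$, which we call a sign change. It leaves $z\zeta\T$ unchanged.

\begin{lemma}\label{lem:clf}
The norm $V$ is a CLF of $(A,B)$ if and only if
\begin{align}\label{eq:clf}
(z,\zeta)\in\Gamma,\ \zeta\T Bz=0\ \Rightarrow\ \zeta\T Az<0 .
\end{align}
In this case, a bounded feedback that is smooth on $\R^N\setminus\{0\}$ stabilizes \eqref{eq:system} globally and exponentially.
\end{lemma}
\begin{proof}
Necessity follows from the formula for $V'$. For sufficiency, fix $z$ with $V(z)=1$. The compact convex set of points $(a,b)=(\zeta\T Az,\zeta\T Bz)$ with $\zeta\in\partial V(z)$ misses the ray $[0,\infty)\times\{0\}$. Strict separation gives $c_0\geq0$ and $c_1$ with $c_0a+c_1b<0$ on this set. After increasing $c_0$ slightly, we can take $u=c_1/c_0$.

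By upper semicontinuity, the same $u$ works near $z$. A partition of unity on the sphere therefore gives a smooth feedback $k$, constant along rays, with $\zeta\T M(k(z))z<0$ on $\Gamma$. By compactness, $\dot V\leq-\gamma V$ for some $\gamma>0$.
\end{proof}

Since $\Gamma$ is compact, \eqref{eq:clf} is an open condition on $(A,B)$. We also need the usual penalty argument.

\begin{lemma}\label{lem:penalty}
Let $f$ and $g\geq0$ be continuous on a compact set, with $f<0$ wherever $g=0$. Then $f-Lg<0$ everywhere for all sufficiently large $L$.
\end{lemma}
\begin{proof}
On the compact set $\{f\geq0\}$, the function $f$ is bounded and $g$ is bounded away from zero.
\end{proof}

\subsection{Asymmetric Orthogonality}\label{sec:asym}

We first bring a failure of symmetry into a form that is insensitive to corners and flat pieces of the unit ball.

\begin{lemma}\label{lem:asym}
The following statements are equivalent.
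\begin{itemize}
\item[(i)] Orthogonality is not symmetric.
\item[(ii)] There are $(x,\xi),(y,\eta)\in\Gamma$ with $(\xi\T y)(\eta\T x)<0$.
\item[(iii)] There are $(x,\xi)\in\Gamma$ and $y$ with $V(y)=1$ such that $\partial V_*(\xi)=\{x\}$, $\xi\T y=0$, and $\eta\T x>0$ for all $\eta\in\partial V(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume (i), and take $x\perp y$ with $y\not\perp x$ and $V(x)=V(y)=1$. Choose $\xi\in\partial V(x)$ with $\xi\T y=0$. The interval $\{\eta\T x\mid\eta\in\partial V(y)\}$ misses zero, and after replacing $y$ by $-y$ if necessary it is positive. For small $\epsilon>0$, upper semicontinuity gives $\eta\T x>0$ for $\eta\in\partial V(y-\epsilon x)$, while $\xi\T(y-\epsilon x)<0$. Normalization yields (ii).

Assume (ii). After a sign change of $(x,\xi)$ if necessary,
\begin{align}\label{eq:signs}
\xi\T y<0<\eta\T x .
\end{align}
Let $\xi_1=\xi+\epsilon\eta$, with $\epsilon>0$ so small that $\xi_1\T y<0$. By \eqref{eq:monotone} for $V_*$, every $x_1\in\partial V_*(\xi_1)$ satisfies $\eta\T x_1\geq\eta\T x>0$. Both strict inequalities persist near $\xi_1$, so they hold at a point where $\partial V_*$ is a singleton. After normalizing and renaming, we have \eqref{eq:signs} with $\partial V_*(\xi)=\{x\}$.

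Now set $\tilde y=y+tx$ with $t=-\xi\T y>0$. Then $\xi\T\tilde y=0$, and $\tilde y\neq0$ because $\eta\T\tilde y>0$. By \eqref{eq:monotone}, every $\tilde\eta\in\partial V(\tilde y)$ satisfies $\tilde\eta\T x\geq\eta\T x>0$. Normalizing $\tilde y$ gives (iii).

Finally, (iii) implies $x\perp y$ and $y\not\perp x$, which is (i).
\end{proof}

The vectors in (iii) span a plane on which we will place an expanding system. The difficulty lies in the remaining directions. Damping them need not decrease $V$, because a plane is generally not the range of a projection of norm one. We avoid this problem with a rank-one matrix $B$. The set on which the input has no effect then has two parts, and on each part the projection onto the plane can be replaced by a norm-one projection onto a line.

\begin{lemma}\label{lem:construction}
If orthogonality is not symmetric, then $V$ is a CLF of a pair $(A,B)$ with $\operatorname{rank}B=1$ for which every locally integrable input leaves an unbounded solution. Moreover, the pairs that have the CLF $V$ but no Hurwitz matrix $M(u)$ form a set with nonempty interior.
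\end{lemma}
\begin{proof}
Take $x,\xi,y$ from Lemma~\ref{lem:asym}(iii), fix $\eta\in\partial V(y)$, and define
\begin{align*}
\rho=\min_{\zeta\in\partial V(y)}\zeta\T x>0,\qquad \theta=\eta-(\eta\T x)\xi .
\end{align*}
Then $\xi\T x=\theta\T y=1$ and $\xi\T y=\theta\T x=0$. Hence $\Pi=x\xi\T+y\theta\T$ is a projection onto $E=\spn\{x,y\}$. Set
\begin{subequations}\label{eq:construction}
\begin{align}
A_0&=-x\xi\T+\big(3y-\tfrac{4}{\rho}x\big)\theta\T,\\
A&=A_0-L(I-\Pi),\qquad B=y\xi\T .
\end{align}
\end{subequations}
Consider $(z,\zeta)\in\Gamma$ with $\zeta\T Bz=(\zeta\T y)(\xi\T z)=0$. There are two cases.

If $\xi\T z=0$, then $\theta\T z=\eta\T z$ and
\begin{align*}
\zeta\T\Pi z=(\zeta\T y)(\eta\T z)\leq1,
\end{align*}
because both factors have modulus at most one. In case of equality, we may assume $\zeta\T y=\eta\T z=1$ after a sign change. Then $\zeta\in\partial V(y)$, so $\zeta\T A_0z=3-\tfrac4\rho\zeta\T x\leq-1$.

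If $\zeta\T y=0$, then
\begin{align*}
\zeta\T\Pi z=(\zeta\T x)(\xi\T z)\leq1 .
\end{align*}
In case of equality, we may assume $\zeta\T x=\xi\T z=1$. Then $z\in\partial V_*(\xi)=\{x\}$, so $\zeta\T A_0z=-1$.

Lemma~\ref{lem:penalty} thus applies on $\{(z,\zeta)\in\Gamma\mid\zeta\T Bz=0\}$ with $f=\zeta\T A_0z$ and $g=1-\zeta\T\Pi z$. It gives \eqref{eq:clf} for large $L$, so $V$ is a CLF.

The plane $E$ is invariant for every input. In the basis $(x,y)$,
\begin{align}
M(u)|_E=\begin{bmatrix}-1&-4/\rho\\ u&3\end{bmatrix}.
\end{align}
The trace is $2$ for all $u$. By Liouville's formula, the transition matrix on $E$ has determinant $e^{2t}$ under every input. The solutions starting at $x$ and $y$ therefore cannot both be bounded.

For the last claim, let $\tilde B=B+\delta x\theta\T$, with $\delta>0$ so small that \eqref{eq:clf} persists. The plane $E$ remains invariant, and $\tilde B|_E$ has eigenvalues $\pm\sqrt\delta$. For each $(c,u)$ on the unit circle with $c\geq0$, the matrix $cA+u\tilde B$ has an eigenvalue with positive real part. For $c>0$ this follows from the trace on $E$, and for $c=0$ from the spectrum of $\tilde B|_E$. The half circle is compact, so this property holds together with \eqref{eq:clf} in a neighborhood of $(A,\tilde B)$.
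\end{proof}

\subsection{Radon Norms}\label{sec:radon}

In the plane, the set $\cP$ has a simple structure. The first part of the next lemma uses the parametrization of Minty \cite{minty}.

\begin{lemma}\label{lem:circle}
Let $N=2$.
\begin{itemize}
\item[(i)] The set $\cP$ is homeomorphic to a circle.
\item[(ii)] All $P_1,P_2\in\cP$ satisfy $\tr(P_1P_2)\leq1$. If equality holds, the segment between them lies in $\cP$.
\item[(iii)] If $V$ is a Radon norm, then $\tr(P_1P_2)\geq0$ and $I-P_1\in\cP$ for all $P_1,P_2\in\cP$.
\end{itemize}
\end{lemma}
\begin{proof}
For $w\neq0$, the function $V(v)^2+\|v-w\|^2$ has a unique minimizer $v$. It is nonzero and characterized by $w-v\in V(v)\partial V(v)$. Hence $w$ has a unique representation $r(z+\zeta)$ with $r>0$ and $(z,\zeta)\in\Gamma$. The map $(z,\zeta)\mapsto(z+\zeta)/\|z+\zeta\|$ is therefore an odd homeomorphism from the compact set $\Gamma$ onto the unit circle. Since $z\zeta\T$ determines $(z,\zeta)$ up to sign, (i) follows.

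For $P_1=x\xi\T$ and $P_2=y\eta\T$, we have $\tr(P_1P_2)=(\xi\T y)(\eta\T x)\leq1$. In case of equality, we may assume $\xi\T y=\eta\T x=1$. The matrix $[\xi\ \eta]\T[x\ y]$ is then singular, so $x=y$ or $\xi=\eta$. Convexity of $\partial V(x)$ or $\partial V_*(\xi)$ gives (ii).

The inequality in (iii) follows from Lemma~\ref{lem:asym}. Given $P_1=x\xi\T$, choose $y$ with $V(y)=1$ and $\xi\T y=0$. Then $x\perp y$, so $y\perp x$, and some $\eta\in\partial V(y)$ satisfies $\eta\T x=0$. Evaluation at $x$ and $y$ shows that $I-P_1=y\eta\T$.
\end{proof}

\begin{lemma}\label{lem:radon}
Every Radon norm forces constant control.
\end{lemma}
\begin{proof}
Let $V$ be a CLF of $(A,B)$, and write $a(P)=\tr(AP)$ and $b(P)=\tr(BP)$. By \eqref{eq:clf}, $a$ is negative on $\mathcal Z=\{P\in\cP\mid b(P)=0\}$. If $b$ does not take both signs on $\cP$, then Lemma~\ref{lem:penalty} gives a $u$ with $a+ub<0$ on $\cP$, and $M(u)$ is Hurwitz.

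Suppose that $b$ takes both signs. Since $\cP$ is a circle, $\mathcal Z$ is nonempty and disconnected. In particular, it is not convex. Lemma~\ref{lem:circle} thus provides $P_1,P_2\in\mathcal Z$ with $0\leq\tr(P_1P_2)<1$. If $\tr B=0$, we make the particular choice $P_2=I-P_1$.

Write $P_j=x_j\xi_j\T$, $X=[x_1\ x_2]$ and $Y=[\xi_1\ \xi_2]$. Then
\begin{align*}
Y\T X=\begin{bmatrix}1&p\\ q&1\end{bmatrix},\quad
Y\T M(u)X=\begin{bmatrix}-\alpha_1&c_1(u)\\ c_2(u)&-\alpha_2\end{bmatrix},
\end{align*}
where $0\leq pq<1$, the constants $\alpha_j=-a(P_j)$ are positive, and the functions $c_j$ are affine. Since $X^{-1}M(u)X=(Y\T X)^{-1}Y\T M(u)X$, we obtain
\begin{subequations}\label{eq:trdet}
\begin{align}
(1-pq)\tr M(u)&=-\alpha_1-\alpha_2-(qc_1+pc_2),\\
(1-pq)\det M(u)&=\alpha_1\alpha_2-c_1c_2 .
\end{align}
\end{subequations}
If $\tr B\neq0$, then $qc_1+pc_2$ is not constant, so $(p,q)\neq(0,0)$ and $qc_1+pc_2=0$ for some $u$. At this $u$ we have $c_1c_2\leq0$, because $pq\geq0$. If $\tr B=0$, then $p=q=0$. Since $B\neq0$, one of the $c_j$ is not constant, and we choose $u$ as its zero. In both cases \eqref{eq:trdet} gives a negative trace and a positive determinant, so $M(u)$ is Hurwitz.
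\end{proof}

\subsection{Classification of the Forcing Norms}\label{sec:constant}

We can now state the main result.

\begin{theorem}\label{thm:main}
For a norm $V$ on $\R^N$ and the single-input systems \eqref{eq:system}, the following statements are equivalent.
\begin{itemize}
\item[(a)] $V$ forces constant control.
\item[(b)] $V$ forces open-loop control.
\item[(c)] $V$ is quadratic, or $N=2$ and $V$ is a Radon norm.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). If (b) holds, then orthogonality is symmetric by Lemma~\ref{lem:construction}, and Lemma~\ref{lem:james} gives (c). Finally, (c) implies (a) by \cite{hanna,finsler} for quadratic norms and by Lemma~\ref{lem:radon} for Radon norms.
\end{proof}

For $N\geq3$, every polyhedral norm and every nonquadratic norm, however close to a quadratic one, thus certifies an open set of systems that have no quadratic CLF. In the plane, squares and regular octagons do so, while regular hexagons do not. The planar exception disappears for polynomials.

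\begin{corollary}
Let $W$ be a convex, positive definite form of degree $d$. Then $W^{1/d}$ forces constant control if and only if $W$ is a power of a quadratic form.
\end{corollary}
\begin{proof}
The function $W^{1/d}$ is a norm and $d$ is even, so only the Radon case of Theorem~\ref{thm:main} needs attention. There, $z\perp y$ holds exactly when $y$ is parallel to $\tau(z)=(-\partial_2W(z),\partial_1W(z))$. By symmetry, the rational map that $\tau$ induces on the projective line is an involution, so it has degree one.

Factor $W=\prod_{j=1}^k\ell_j^{m_j}$ with pairwise nonproportional complex linear forms $\ell_j$. By Euler's identity, common factors of $\partial_1W$ and $\partial_2W$ divide $W$, and hence their greatest common divisor is $\prod_j\ell_j^{m_j-1}$. The rational map therefore has degree $(d-1)-(d-k)=k-1$. Thus $k=2$. The two factors are complex conjugate up to scaling and have equal multiplicity, which proves the claim.
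\end{proof}

For a concrete instance, take $W=z_1^4+z_2^4$ and
\begin{align}\label{eq:quartic}
A=\begin{bmatrix}1&-3\\1&0\end{bmatrix},\qquad
B=\begin{bmatrix}8&1\\-64&-8\end{bmatrix}.
\end{align}
The function $\frac14\nabla W\T Bz=(z_1^3-8z_2^3)(8z_1+z_2)$ vanishes only on the lines through $(2,1)$ and $(1,-8)$. At these points, $\frac14\nabla W\T Az$ equals $-6$ and $-487$. Hence $W^{1/4}$ is a CLF, although $\tr M(u)=1$ for all $u$.

This example has a consequence for Koopman models. In the observables $w=(z_1^2,z_1z_2,z_2^2)$, the function $W$ is the positive definite quadratic form $w_1^2+w_2^2+w_3^2-w_1w_3$. This form satisfies the descent condition at every nonzero lifted state of the plant. The exact lifted model, however, is $\dot Z=M(u)Z+ZM(u)\T$ with $Z=\left[\begin{smallmatrix}w_1&w_2\\ w_2&w_3\end{smallmatrix}\right]$. It obeys $\det Z(t)=e^{2t}\det Z(0)$, so no control stabilizes it on $\R^3$. It is thus essential in \cite{hanna} that descent is required on the whole lifted space.

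Theorem~\ref{thm:main} is specific to one input: with two inputs, no norm forces open-loop control. If orthogonality is not symmetric, we add a zero input matrix to \eqref{eq:construction}. If $N=2$, we take $A=I$, $B_1=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $B_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The vectors $B_1z,B_2z$ span the plane for $z\neq0$, so every norm is a CLF, while the trace is always $2$. For quadratic norms with $N\geq3$, we append states with $\dot z_j=-z_j$ in orthonormal coordinates.

The third property in Definition~\ref{def:forcing} separates the quadratic norms from the other Radon norms. This is a continuous-time counterpart of \cite{benitez}.

\begin{theorem}\label{thm:certify}
A norm on $\R^N$ certifies constant control if and only if it is quadratic.
\end{theorem}
\begin{proof}
Quadratic norms certify constant control, and for $N\geq3$ the converse follows from Theorem~\ref{thm:main}. Let $N=2$ and let $V$ certify constant control. The set $C=\conv\cP$ lies in the three-dimensional affine space of matrices with trace one. Every affine function on this space has the form $P\mapsto\tr(BP)$.

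We claim that $C\cap H=\conv(\cP\cap H)$ for every plane $H=\{b=0\}$ in this space. Otherwise, some affine function $a$ is negative on $\cP\cap H$ and positive at a point of $C\cap H$. The corresponding pair $(A,B)$ satisfies \eqref{eq:clf}, but no function $a+ub$ is negative on $\cP$. This contradicts the hypothesis.

If $Z$ lies in a face of $C$ of dimension at most one, choose $H$ to meet this face only at $Z$. Then $Z$ is an extreme point of $C\cap H$, and hence $Z\in\cP$.

Suppose that $\dim C=3$. If $C$ has a two-dimensional face, its relative boundary is a circle contained in the circle $\cP$. The two circles then coincide, which contradicts $\dim C=3$. If $C$ has no such face, its whole boundary is a two-sphere contained in $\cP$, which is impossible as well.

Hence $\cP$ lies in a plane, so there is a matrix $S\neq0$ with $\zeta\T Sz=0$ on $\Gamma$. The norm $V$ is then invariant under $e^{tS}$. A bounded nontrivial one-parameter group in the plane is conjugate to the rotations, so the unit sphere of $V$ is an ellipse.
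\end{proof}

\subsection{Necessary Condition for Arbitrary Norms}\label{sec:real}

In \eqref{eq:construction}, a large positive input turns the unstable modes on $E$ into a complex pair. The next result shows that the instability can always be made oscillatory.

\begin{theorem}\label{thm:real}
If a norm is a CLF of \eqref{eq:system}, then there is a $u\in\R$ for which $M(u)$ has no eigenvalue in $[0,\infty)$.
\end{theorem}
\begin{proof}
Suppose that every $M(u)$ has such an eigenvalue. Let $U_\pm$ be the set of all $u$ for which some $(z,\zeta)\in\Gamma$ satisfies $M(u)z=\lambda z$ with $\lambda\geq0$ and $\pm\zeta\T Bz\geq0$. These sets are closed because $\Gamma$ is compact, and they cover $\R$. By Lemma~\ref{lem:penalty}, for very negative $u$ we have $\zeta\T M(u)z<0$ on the part of $\Gamma$ where $\zeta\T Bz\geq0$. Hence $U_+\neq\R$, and likewise $U_-\neq\R$. Since $\R$ is connected, there is a $u\in U_+\cap U_-$.

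For this $u$, we obtain $(x_j,\xi_j)\in\Gamma$ with $M(u)x_j=\lambda_jx_j$, $\lambda_1\geq\lambda_2\geq0$ and
\begin{align}\label{eq:opposite}
(\xi_1\T Bx_1)(\xi_2\T Bx_2)\leq0 .
\end{align}
After a sign change of $(x_1,\xi_1)$, we may assume $\xi_2\T x_1\geq0$. For $t\in[0,1]$, let
\begin{align*}
z_t=tx_1+(1-t)x_2,\quad D_t=\{\zeta\in\partial V(z_t)\mid\zeta\T x_1\geq0\}.
\end{align*}
Here $z_t\neq0$, since $\xi_2\T z_t>0$ for $t<1$. We have $\xi_2\in D_0$ and $\xi_1\in D_1$. For $0<t<1$, \eqref{eq:monotone} gives $D_t=\partial V(z_t)$. Thus all $D_t$ are nonempty and convex. For $\zeta\in D_t$,
\begin{align*}
\zeta\T M(u)z_t=\lambda_2V(z_t)+(\lambda_1-\lambda_2)\,t\,\zeta\T x_1\geq0,
\end{align*}
so $\zeta\T Bz_t\neq0$ by \eqref{eq:clf}. By convexity, the sign of $\zeta\T Bz_t$ depends only on $t$. The graph of $t\mapsto D_t$ is compact, so each sign occurs on a closed subset of $[0,1]$. The sign is therefore constant, which contradicts \eqref{eq:opposite}.
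\end{proof}

If $A$ and $B$ are symmetric, all eigenvalues are real. In that case any norm CLF yields a constant stabilizer, and hence a quadratic CLF.

Theorem~\ref{thm:real} can also exclude all even convex CLFs for a stabilizable system, a phenomenon known for switched systems \cite{savorgnan}. Consider
\begin{align*}
\dot z_1=z_2,\quad\dot z_2=z_3,\quad\dot z_3=-z_2+2z_3+uy,
\end{align*}
with $y=z_1-2z_2$. The characteristic polynomial $s(s-1)^2-u(1-2s)$ equals $-u$ at $s=0$ and $u$ at $s=1$. It always has a root in $[0,1]$, so no norm is a CLF.

To see that the system is stabilizable, let $v=-z_1-2z_2-5z_3$ and $u=vy/(y^2+\delta\|z\|^2)$ with $\delta>0$. Then $uy=\sigma v$ with $\sigma\in[0,1]$. For $\sigma\equiv1$ the system is linear with characteristic polynomial $(s+1)^3$. Choose $T$ such that its transition matrix at time $T$ has norm below $1/2$.

Suppose that along a sequence $\delta\to0$ there are solutions with $\|z(0)\|=1$ and $\|z(T)\|\geq1/2$. Along a subsequence, $z$ converges uniformly and $\sigma$ converges weak-$*$. The limit $z$ is a nowhere vanishing solution for the limit $\sigma$, which equals one almost everywhere on $\{y\neq0\}$. Almost everywhere on $\{y=0\}$ we have $\dot y=\ddot y=0$. But $y=\dot y=0$ implies $z=z_3(4,2,1)$ and $\ddot y=(1+26\sigma)z_3\neq0$. Hence $\sigma=1$ almost everywhere, contrary to the choice of $T$. By homogeneity, the feedback is exponentially stabilizing for small $\delta$.

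\subsection{Nonconvex Candidates}\label{sec:nonconvex}

Convexity entered Lemma~\ref{lem:construction} through the bound $\zeta\T\Pi z\leq1$. We finally show that it cannot be dropped. A candidate with sufficiently corrugated level sets is a CLF of so few systems that it again forces constant control.

A \emph{witness} for $(A,B)$ is a continuous path $(z_s,\zeta_s)$, $s\in[0,1]$, with $\zeta_s\T z_s=1$ and $\zeta_s\T Az_s>0$, such that $\zeta_s\T Bz_s$ has strictly opposite signs at the two ends. If $\zeta_s=\nabla\log V(z_s)$, then $V$ is not a CLF of $(A,B)$ by the intermediate value theorem.

\begin{lemma}\label{lem:witness}
Let $N\geq3$ and $B\notin\R I$. Unless $A\in\alpha I+\R B$ for some $\alpha\leq0$, the pair $(A,B)$ has a witness that is affine in $s$.
\end{lemma}
\begin{proof}
Assume that there is no such witness. We first show that
\begin{align}\label{eq:all}
\zeta\T z=1,\ \zeta\T Bz=0\ \Rightarrow\ \zeta\T Az\leq0 .
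\end{align}
Suppose that $(z,\zeta)$ violates \eqref{eq:all}. If $Bz\neq0$, then $z$ and $Bz$ are independent. Moving $\zeta$ along a short segment in a direction that annihilates $z$ but not $Bz$ gives a witness. If $B\T\zeta\neq0$, we move $z$ instead. If both vectors vanish, we first perturb $\zeta$ subject to $\zeta\T z=1$ so that $B\T\zeta\neq0$. This proves \eqref{eq:all}.

An affine function that is bounded above on an affine space is constant. For $z\notin\R Bz$, the value $\zeta\T Az$ in \eqref{eq:all} is therefore a number $\alpha(z)\leq0$ independent of $\zeta$, and $Az-\alpha(z)z\in\R Bz$.

Suppose that neither $z$ nor $\tilde z$ lies in $\spn\{Bz,B\tilde z\}$. Some $\zeta$ annihilates this span and neither of the two vectors. The same argument with $\zeta$ fixed gives $\alpha(z)=\alpha(\tilde z)$. The supposition holds for almost all pairs $(z,\tilde z)$. Indeed, if $\operatorname{rank}B\leq2$, it suffices to avoid the range of $B$. Otherwise $z,Bz,B\tilde z$ are independent for some pair, hence for almost all pairs, and likewise with the roles exchanged. Thus $\alpha(z)$ equals a constant $\alpha\leq0$ almost everywhere, and $(A-\alpha I)z\wedge Bz=0$ for all $z$.

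Choose $z_0$ with $w=Bz_0\neq0$, and choose $c$ such that $F=A-\alpha I-cB$ annihilates $z_0$. Polarizing $Fz\wedge Bz=0$ at $z_0$ gives $Fz\wedge w=0$ for all $z$. If $F=0$, we are done. Otherwise $F$ has range $\R w$, and then so does $B$. Hence $B=w\xi\T$ and $A=\alpha I+w\eta\T$ for some $\xi,\eta$.

Condition \eqref{eq:all} also holds for the transposes. So either we are done, or $A=\tilde\alpha I+\tilde w\xi\T$ for some $\tilde\alpha,\tilde w$. In the latter case, $(\tilde\alpha-\alpha)I=w\eta\T-\tilde w\xi\T$ has rank at most two and must vanish. Hence $\eta\in\R\xi$ and $A\in\alpha I+\R B$.
\end{proof}

\begin{theorem}\label{thm:nonconvex}
For every $N\geq4$, there is a nonconvex candidate, smooth on $\R^N\setminus\{0\}$, that forces constant control.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the compact set of pairs $(A,B)$ that are orthonormal in the Frobenius inner product and for which no matrix $cA+uB$ with $c\geq0$ is Hurwitz. By Lemma~\ref{lem:witness}, each of them has an affine witness. Being a witness is stable under small changes of the pair, and under small uniform changes of the path that preserve $\zeta_s\T z_s=1$. By compactness, finitely many affine paths contain a witness for every pair in $\mathcal K$, and this remains true after small perturbations of these paths.

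Write each path as $z_s=z_0+sv$. Since $N\geq4$, we can perturb $z_0$ and $v$ so that they are independent and the planes $\spn\{z_0,v\}$ of different paths meet only at the origin. We rescale $\zeta_s$ to keep $\zeta_s\T z_s=1$, and extend it smoothly beyond $[0,1]$.

For one path, choose a complement $G$ of its plane. On a cone around $\pm z_s$, define $h$ by
\begin{align*}
h\big(r(z_s+w)\big)=\log|r|+\int_0^s\zeta_\sigma\T v\,\mathrm d\sigma+\zeta_s\T w,
\end{align*}
where $r\neq0$ and $w\in G$. Differentiation along $v$, $G$ and $z_s$ shows that $\nabla h(z_s)=\zeta_s$. The functions $h-\log\|\cdot\|$ are defined near disjoint compact arcs in projective space. Cutoff functions combine them into one smooth function $\phi$ on projective space that agrees with each of them near its arc.

The candidate $V=\|\cdot\|e^{\phi}$ satisfies $\nabla\log V(z_s)=\zeta_s$ on all paths. Hence it is not a CLF of any pair in $\mathcal K$. By modifying $\phi$ away from the arcs, we can ensure that $V$ is not convex.

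Now let $V$ be a CLF of $(A,B)$. If $B=0$, then $A$ is Hurwitz. If $A\in\R B$, then $\nabla V\T Bz$ has no zero on the connected set $\R^N\setminus\{0\}$, so $B$ or $-B$ is Hurwitz. In the remaining case, we can make the pair orthonormal by adding a multiple of $B$ to $A$ and scaling both by positive factors. This affects neither the CLF property nor the existence of a constant stabilizer. The resulting pair is not in $\mathcal K$, so some $cA+uB$ with $c\geq0$ is Hurwitz. The Hurwitz matrices form an open set, so we may take $c>0$, and $M(u/c)$ is Hurwitz.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For homogeneous bilinear systems with one unconstrained input, the reduction to constant control found in \cite{hanna} characterizes the quadratic norms in dimension at least three and the Radon norms in the plane. Every other norm is a CLF of a system for which feedback is indispensable. The gain is confined to oscillatory instabilities, since any norm CLF yields a constant input without real nonnegative eigenvalues. We have not determined whether the ray in Theorem~\ref{thm:real} can be widened to a sector independent of the norm, or whether the candidate in Theorem~\ref{thm:nonconvex} can be a root of a polynomial. Candidates that are not even also remain unclassified.

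\end{document}
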